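# Learning Pure Quantum States Without a Sense of Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known protocols that learn a pure quantum state with polylogarithmic regret record the directions in which they have moved their measurement. We ask whether this is necessary. We call a learner direction-free if it holds only its current rank-one projector and a record of scalars. It decides when and how far to move, with unlimited memory of its outcomes, but every move is made in a fresh, uniformly random tangent direction. We determine the optimal regret of such learners in every dimension. For qubits it is $\Theta(\log^2T\,\log\log T)$. For every $d\ge3$ it is $\Theta(T^{(d-2)/(d-1)})$, with universal constants that tend to one as $d$ grows. The qudit lower bound holds even if the learner is told its exact fidelity in every round. Storing one additional state restores regret $\mathcal O(\log^2T)$ in every fixed dimension. Hence polylogarithmic regret without directional memory is possible for qubits, and only for qubits.

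## I. Introduction

In the pure-state multi-armed quantum bandit problem [1, 2], a learner receives copies of an unknown pure state $\rho$ on $\mathbb C^d$, one per round. In round $t$ it selects a rank-one projector $A_t$ and measures $\{A_t,\mathbb I-A_t\}$. Its performance is measured by

$$
\operatorname{Regret}(T)=\sum_{t=1}^T\big(1-\operatorname{Tr}(\rho A_t)\big),
$$

which also bounds, up to a factor of two, the disturbance of the measured copies. Lumbreras, Terekhov and Tomamichel [2] achieved expected regret $\mathcal O(\log^2T)$ for qubits and proved a logarithmic lower bound. Lumbreras and Tomamichel [3] achieved $\mathcal O(d^3\log^2T)$ in dimension $d$, showing that low regret is not special to qubits.

The protocol of [3] forgets almost everything at the end of an epoch. Its hot start passes on one state and one number, and no tangent vector. Inside an epoch, however, it stores a tangent frame and statistics for each direction. Would one state and some numbers be enough all along?

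A learner with no preferred basis, whose only geometric memory is its current projector, can choose the length of its next move but not the direction. We call it *direction-free*. Such learners are attractive because they need no state reconstruction. The single-shot measurement learning of Lee, Lee and Bang [4] follows this principle: after each failed test it applies a random perturbation, whose size decreases with the preceding run of successes. Their qubit simulations show the optimal $1/T$ scaling of the infidelity. We find that the power of this principle depends sharply on the dimension.

**Main result (informal theorem).** The smallest expected regret of a direction-free learner is

$$
\Theta\big(\log^2T\,\log\log T\big)\quad\text{for }d=2,
\qquad
\Theta\big(T^{\frac{d-2}{d-1}}\big)\quad\text{for }d\ge3 .
$$

For fixed $d\ge3$, such a learner needs $\Omega(\varepsilon^{-(d-2)})$ copies to reach infidelity $\varepsilon$, so it cannot be sample-optimal when $d\ge4$. A learner that can also return to one stored state has regret $\mathcal O(\log^2T)$ for every fixed $d$.

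The dichotomy reflects the recurrence of planar random walks and their transience in higher dimension, since pure states form a manifold of real dimension $2(d-1)$. The closest mathematical work is the analysis of Muller's walk on spheres [5] by Binder and Braverman [6]. They study a prescribed Euclidean walk that knows its distance to a boundary up to a constant factor. They obtain $\mathcal O(\log^2(1/\varepsilon))$ steps in the plane and polynomial bounds in higher dimension, tight for suitable domains. Our upper bounds use their energy-function method. Search with distance information alone has also been studied in statistical physics [7].

Our problem differs in two ways. The lower bounds must cover every adaptive rule for the step length, and the distance must be inferred from outcomes that themselves cost regret. The second point produces the factor $\log\log T$.

**Protocol overview.** The algorithm proceeds in epochs. It keeps its projector fixed while counting failures, estimates its infidelity, and moves by a small fraction of the estimated distance. For $d\ge3$ it does not move while the observed failure rate stays below a threshold.

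The lower bounds rest on an exact mean-value formula for the Green function of the pure-state manifold. For qudits, the formula shows that the expected Green function grows no faster than the regret. For qubits, it shows that the logarithm of a small infidelity is nearly a martingale, except for a loss whenever a step is longer than the distance to $\rho$. A change of measure then proves that making this loss small requires observing many failures at every scale.

**Organization.** Section II defines the model and computes the effect of one step. Sections III and IV prove the lower bounds for qudits and qubits. Section V gives the algorithm, assembles the main theorem and treats one stored state. Section VI discusses open problems.

## II. Direction-Free Learning: Preliminaries

### A. Notation and conventions

Logarithms are natural. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $a_+=a\vee0$, $\log_+a=(\log a)_+$, and $H_n=\sum_{k=1}^n1/k$. The letters $c,C$ denote positive universal constants that may change between occurrences. We set

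$$
h(x)=-\log(1-x),
$$

and use repeatedly that $h(x)\le2x$ for $x\le1/2$.

### B. Problem setting and objective

Let $x_t=1-\operatorname{Tr}(\rho A_t)$. Round $t$ is a *failure*, written $f_t=1$, if the outcome is $\mathbb I-A_t$. Otherwise $f_t=0$. A failure has conditional probability $x_t$, so the expected regret equals the expected number of failures.

A *step of size* $s\in[0,1]$ replaces $A=|a\rangle\langle a|$ by the projector onto

$$
|a'\rangle=\sqrt{1-s}\,|a\rangle+\sqrt s\,|v\rangle ,
$$

where $v$ is a uniformly random unit vector orthogonal to $a$. This is the retraction of [3] along a random tangent direction.

A **direction-free learner** starts from a Haar-random $A_1$. After round $t$ it makes a step of size $s_t$, with a fresh vector $v$. The size $s_t$ is an arbitrary function of $f_1,\dots,f_t$, the horizon and a private random seed. The seed is independent of $A_1$ and of the vectors $v$. The choice $s_t=0$ is allowed.

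The stabilizer of $A$ acts transitively on the states at a given distance from $A$. Consequently, every unitarily covariant transition kernel on pure states is a mixture of such steps. Some symmetry requirement is needed for our question, since otherwise a learner could encode arbitrary data in the digits of $A_t$.

The expected regret $R(T)$ of a direction-free learner does not depend on $\rho$. We denote its infimum over these learners by $R_d^*(T)$.

### C. Geometry of a random step

Consider a step of size $s$ that changes the infidelity from $x$ to $x'$. Write $\rho=|\psi\rangle\langle\psi|$ with $|\psi\rangle=\sqrt{1-x}\,|a\rangle+\sqrt x\,|\chi\rangle$, where $\chi\perp a$ is a unit vector. Put

$$
w=\langle\chi|v\rangle,\qquad \alpha=\sqrt{s(1-x)},\qquad \beta=\sqrt{x(1-s)} .
$$

Note that $\alpha^2\vee\beta^2=(x\vee s)(1-x\wedge s)$.

**Lemma 1.** *We have*

$$
1-x'=\big|\sqrt{(1-x)(1-s)}+\sqrt{xs}\,w\big|^2,\qquad
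x'=\|\alpha v-\beta\chi\|^2+xs(1-|w|^2). \tag{1}
$$

*The law of $x'$ is symmetric in $(x,s)$. Moreover, $|\sqrt{x'}-\sqrt x|\le\sqrt s$ and $\mathbb E\,h(x')\le h(x)+h(s)$.*

*Proof.* Expanding $|\langle\psi|a'\rangle|^2$ gives (1) and the symmetry. The square root of the infidelity is the trace distance, which gives the next claim. The phase of $w$ is uniform, so the last claim follows from Jensen's formula

$$
\mathbb E_\theta\log|p+qe^{i\theta}|^2=\log\big(|p|^2\vee|q|^2\big). \tag{2}
$$

∎

For qudits we use the Green function

$$
G(x)=\int_x^1\big(z^{-1}+z^{-2}+\dots+z^{-(d-1)}\big)\,dz .
$$

Part (a) below is the analogue of Newton's shell theorem.

**Lemma 2.** *Let $d\ge3$ and $0<x<1$. Then:*

- *(a) $\mathbb E\,G(x')\le G(x\vee s)+h(x\wedge s)$, with equality if $s\ne x$.*
- *(b) $\mathbb E\,h(x')\le\log\frac1{xs}+H_{d-2}$.*
- *(c) If $s<x$, then $\mathbb E\,(x')^{-(d-2)}\ge x^{-(d-2)}(1+s/2)$.*
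- *(d) $\mathbb E\,(1/x')\le1/(\alpha^2\vee\beta^2)\le1/(x(1-x))$.*

*Proof.* On $\mathbb{CP}^{d-1}$, the infidelity to a fixed point has density proportional to $x^{d-2}$ and squared gradient proportional to $x(1-x)$. Up to normalization, the radial Laplacian is therefore

$$
\mathcal Lg=x^{-(d-2)}\frac{d}{dx}\Big(x^{d-1}(1-x)\frac{dg}{dx}\Big).
$$

Direct differentiation gives $\mathcal LG=\mathcal Lh=d-1$. It also shows that both $x^{-(d-2)}$ and

$$
\varphi(x)=\sum_{j\ge0}\frac{d-2}{d-2+j}\,x^j
$$

solve $\mathcal Lg=(d-2)g$.

Fix $A$ and $s$, and let $g$ be $G$ or $x^{-(d-2)}$. As a function of $\rho$, the mean $\mathbb E\,g(x')$ is smooth on the ball $\{x<s\}$ and radial about $A$. It is an average of translates of $g$, so it solves the same equation as $g$ there. Its value at $x=0$ is $g(s)$.

Both differential equations have a regular singular point at $0$, with exponents $0$ and $2-d$. A bounded solution is thus determined by its value at $0$. Hence, for $x<s$,

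$$
\mathbb E\,G(x')=G(s)+h(x),\qquad \mathbb E\,(x')^{-(d-2)}=s^{-(d-2)}\varphi(x).
$$

Symmetry gives the formulas for $s<x$, and Fatou's lemma gives (a) at $s=x$. Since $\varphi(s)\ge1+s/2$, we also obtain (c).

Part (b) follows from (1) and (2), because $|w|^2$ has law $\mathrm{Beta}(1,d-2)$ and so $\mathbb E\log|w|^2=-H_{d-2}$.

For (d), the function $\|\cdot\|^{-2}$ is superharmonic on $\mathbb R^{2d-2}$. By (1), $\mathbb E(1/x')\le\mathbb E\|\alpha v-\beta\chi\|^{-2}\le\beta^{-2}$. Symmetry gives the bound $\alpha^{-2}$. ∎

For qubits, (1) reduces to $x'=|\beta-\alpha e^{i\theta}|^2$ with $\theta$ uniform.

**Lemma 3.** *Let $d=2$ and $s\le1/2$. Then:*

- *(a) $\mathbb E\,x'=x+s-2xs$ and $\mathbb E\,(x')^2\le x^2+4xs+s^2$.*
- *(b) $\mathbb E\log x'=\log(x\vee s)-h(x\wedge s)$.*
- *(c) If $s>0$, then $\Pr(x'\le\delta s)\le\sqrt{2\delta}$.*
- *(d) If $0<z\le x$ and $\delta\le1/4$, then $\Pr(x'\le\delta z)\le\pi\sqrt\delta\,\Pr(x'\le z)$.*

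*Proof.* The first two moments are $\alpha^2+\beta^2$ and $(\alpha^2+\beta^2)^2+2\alpha^2\beta^2$, which gives (a). Part (b) is (2).

For $r\in[0,1]$ we have $2r/\pi\le\Pr(|\sin\theta|\le r)\le r$, and the same holds for $\sin(\theta/2)$. Part (c) follows from

$$
x'\ge(\alpha^2\vee\beta^2)\sin^2\theta\ge\tfrac12(x\vee s)\sin^2\theta. \tag{3}
$$

For (d), write $x'=p+q\sin^2(\theta/2)$, where $p=(\alpha-\beta)^2$ and $p+q\ge\beta^2\ge z/2$. We may assume $p\le\delta z$, so that $q\ge z/4$. The probability on the left is at most $\sqrt{\delta z/q}$. The probability on the right is at least $\Pr(q\sin^2(\theta/2)\le z/4)\ge\pi^{-1}\sqrt{z/q}$. ∎

## III. A Potential Barrier for Qudits

In this section $d\ge3$. By Lemma 2(a), a step increases $G$ by at most $h(x)$ on average. This is comparable to the regret $x$, except when $A$ is nearly orthogonal to $\rho$. To cover that region as well, set

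$$
\Phi=G+h,\qquad \kappa=\tfrac14(H_{d-2}+4)^2 .
$$

**Lemma 4.** *For all $0<x<1$ and $s\in[0,1]$, we have $\mathbb E\,\Phi(x')\le\Phi(x)+\kappa x$.*

*Proof.* First let $s\le1/2$, and combine Lemma 2(a) with $\mathbb E\,h(x')\le h(x)+h(s)$. If $s\le x$, then $\mathbb E\,\Phi(x')\le\Phi(x)+2h(s)$. If $s>x$, then $\mathbb E\,\Phi(x')\le\Phi(s)+2h(x)$, and $\Phi(s)\le\Phi(x)$ because $\Phi$ decreases on $(0,1/2]$. In both cases the increase is at most $4x\le\kappa x$.

Now let $s>1/2$. Lemma 2(a) and (b) give

$$
\mathbb E\,\Phi(x')-\Phi(x)\le G(x\vee\tfrac12)-G(x)+\log\tfrac2x+H_{d-2}.
$$

For $x\ge1/2$ this is at most $\log4+H_{d-2}\le\kappa/2\le\kappa x$. For $x<1/2$ we have $G(x)-G(\frac12)\ge\log\frac1{2x}+\frac1x-2$. The increase is then at most $2\sqrt\kappa-1/x\le\kappa x$. ∎

**Theorem 5.** *Let $d\ge3$. Every direction-free learner satisfies*

$$
R(T)\ge(3d\kappa)^{-\frac1{d-1}}\;T^{\frac{d-2}{d-1}} .
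$$

*If it stops after $\tau$ copies and $\Pr(x_{\tau+1}\le\varepsilon)\ge1/2$, then*

$$
\mathbb E\,\tau\ \ge\ \mathbb E\operatorname{Regret}(\tau)\ \ge\ \frac{\varepsilon^{-(d-2)}}{2d\kappa}-1 .
$$

*Both statements hold even if $x_t$ is revealed to the learner in every round.*

*Proof.* Since $\Pr(x_1\le z)=z^{d-1}$, integration gives $\mathbb E\,\Phi(x_1)=2H_{d-1}\le\kappa$. By Lemma 4, $\Phi(x_t)-\kappa\sum_{i<t}x_i$ is a supermartingale, however $s_t$ depends on the past. In particular, $0<x_t<1$ almost surely.

We have $\Phi(x)\ge(x^{-(d-2)}-1)/(d-2)\ge0$. Optional stopping and Fatou's lemma therefore give, for every finite stopping time $\tau\ge0$,

$$
\mathbb E\,x_{\tau+1}^{-(d-2)}\le d\kappa\,\big(1+\mathbb E\operatorname{Regret}(\tau)\big).
$$

This proves the second statement.

For the first, take $\tau=t-1$ with $t\le T$. Jensen's inequality gives $\mathbb E\,x_t\ge\big(d\kappa(1+R(T))\big)^{-1/(d-2)}$. Summing over $t$ yields

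$$
R(T)^{d-2}\,(1+R(T))\ge\frac{T^{d-2}}{d\kappa}.
$$

Finally, $R(T)\ge\mathbb E\,x_1\ge2/3$, so $1+R(T)\le3R(T)$. ∎

## IV. The Cost of Shot Noise for Qubits

For $d=2$ the Green function is $u=\log(1/x)$, and bounding its mean by the regret gives only a logarithmic lower bound. We will show that the regret controls $u^2\log u$. Until the proof of Theorem 10, all steps have size at most $1/2$.

### A. Runs and the blind law

We analyze a stretch of rounds conditionally on everything that precedes it, including the learner's seed. We number its rounds from $1$.

Let $m\ge1$ be an integer and $0<y\le10^{-3}$. A **$(y,m)$-run** consists of rounds $1,\dots,\tau$, each followed by its step, with $x_1=y$. The step sizes and the stopping time $\tau\ge1$ are determined by the outcomes, and every outcome sequence satisfies

$$
\tau\le\frac{2m}{y},\qquad \sum_{t\le\tau}f_t\le m,\qquad \sum_{t<\tau}s_t<12y .
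$$

The run is *fast* if $\sum_{t\le\tau}s_t\ge12y$. Its *loss* is

$$
\ell=\mathbb E\sum_{t\le\tau}\lambda_t,\qquad \lambda_t=\log_+\frac{s_t\wedge12y}{x_t}.
$$

By Lemma 3(b), the loss measures the decrease of $u$ caused by steps longer than the distance to $\rho$.

Let $\mathbb Q$ be the *blind law*, under which the outcomes are independent Bernoulli variables of mean $y$, independent of the step directions. The density of the true law with respect to $\mathbb Q$ over the first $t$ rounds is

$$
\Lambda_t=\prod_{i\le t}\Big(\frac{x_i}y\Big)^{f_i}\Big(\frac{1-x_i}{1-y}\Big)^{1-f_i}.
$$

**Lemma 6.** *Consider a $(y,m)$-run and let $b>0$. Then:*

- *(a) $\mathbb E\,x_\tau\le13y$ and $\Pr(\max_{t\le\tau}x_t\ge by)\le13/b$.*
- *(b) Every event $E$ of the run satisfies $\Pr(E)\le13/b+(e^4b)^m\,\mathbb Q(E)$.*
- *(c) For $t\le\tau+1$, we have $\mathbb Q(x_t\le\delta y\mid f_1,\dots,f_\tau)\le\sqrt{2\delta}$.*

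*Proof.* By Lemma 3(a), the process $x_{t\wedge\tau}+12y-\sum_{i<t\wedge\tau}s_i$ is a nonnegative supermartingale. This gives (a). If $\max_{t\le\tau}x_t<by$, then $\Lambda_\tau\le b^m(1-y)^{-\tau}\le(e^4b)^m$. This gives (b).

Under $\mathbb Q$, given the outcomes, the law of $A_t$ is invariant under the unitaries that fix $A_1$. Given also $S_t=1-\operatorname{Tr}(A_1A_t)$, the projector $A_t$ is therefore distributed as one step of size $S_t$ from $A_1$. By the symmetry in Lemma 1,

$$
x_t\text{ has the law of one step of size }y\text{ from infidelity }S_t. \tag{4}
$$

Now (c) follows from Lemma 3(c). ∎

### B. Fast runs incur a loss

A learner that has seen at most $m$ failures cannot exclude, with error probability below $e^{-Cm}$, that it is passing close to $\rho$. The next lemma makes this precise.

**Lemma 7.** *Every $(y,m)$-run satisfies $\Pr(\mathrm{fast})\le\frac18+e^{Cm}\ell$.*

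*Proof.* We have $\ell=\mathbb E_{\mathbb Q}\sum_{t\le\tau}\lambda_t\Lambda_t$. By Lemma 6(b) with $b=104$, it suffices to prove $\ell\ge e^{-Cm}\,\mathbb Q(\mathrm{fast})$.

Fix a fast outcome sequence and let $\mathbb E_0$ denote expectation under $\mathbb Q$ given that sequence. The step sizes are now deterministic. We will show that

$$
\mathbb E_0\sum_{t\le\tau}\lambda_t\Lambda_t\ge e^{-Cm}. \tag{5}
$$

Replace $s_\tau$ by $s_\tau\wedge12y$, which changes neither $\lambda_t$ nor $\Lambda_t$. Then $\sigma=\sum_{t\le\tau}s_t$ lies in $[12y,24y]$, and $\lambda_t=\log_+(s_t/x_t)$. Summing Lemma 3(b) gives

$$
\mathbb E_0\Big[\sum_{t=i}^\tau\lambda_t\,\Big|\,x_i\Big]
=\mathbb E_0\Big[\log\frac{x_{\tau+1}}{x_i}+\sum_{t=i}^\tau h(x_t\wedge s_t)\,\Big|\,x_i\Big]. \tag{6}
$$

We first bound the blind loss $\ell_0=\mathbb E_0\sum_t\lambda_t$ from below. Let $S=S_{\tau+1}$. Applying Lemma 3(a) with $A_1$ in place of $\rho$ gives

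$$
\mathbb E_0S=\tfrac12\Big(1-\prod_t(1-2s_t)\Big)\ge\frac\sigma2,\qquad \mathbb E_0S^2\le2\sigma^2 .
$$

By the Paley–Zygmund inequality, $S\ge\sigma/4\ge3y$ with probability at least $1/32$. Equations (4) and (6) and Lemma 3(b) now yield

$$
\ell_0\ge\mathbb E_0\log_+(S/y)-2y\ge\tfrac1{64}.
$$

We next control the likelihood ratio on the paths that carry the loss. Jensen's inequality in (6) gives

$$
\mathbb E_0\Big[\sum_{t=i}^\tau\lambda_t\,\Big|\,x_i\Big]\le\log\frac{x_i+24y}{x_i}+48y\le4+\log_+\frac y{x_i}.
$$

Also $\log(1/\Lambda_t)\le\sum_{i\le t}\big(f_i\log_+(y/x_i)+h(x_i)\big)$. Exchanging the order of summation,

$$
\mathbb E_0\sum_t\lambda_t\log\frac1{\Lambda_t}
\le\sum_{i\le\tau}\mathbb E_0\Big[\Big(f_i\log_+\frac y{x_i}+h(x_i)\Big)\Big(4+\log_+\frac y{x_i}\Big)\Big].
$$

By Lemma 6(c), $\log_+(y/x_i)$ has a bounded second moment. By Lemma 1, $\mathbb E_0h(x_i)\le26y$. Moreover, $h(x)\log_+(y/x)\le y$ for all $x<1$. The $i$-th term is therefore at most $C(f_i+y)$, and the sum is at most $Cm$.

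Finally, apply Jensen's inequality to the probability measure on pairs (path, $t$) with weight $\lambda_t/\ell_0$. This gives

$$
\mathbb E_0\sum_t\lambda_t\Lambda_t\ge\ell_0\,e^{-Cm/\ell_0}.
$$

Since $\ell_0\ge1/64$, we obtain (5). ∎

### C. The depth reached by a run

Fix $K=e^{112}$. Let $\tau'=\tau$ if the run is fast and $\tau'=\tau+1$ otherwise. We say that the run *dips* if $x_t\le y/K$ for some $t\le\tau'$. Let $\Delta=\log(y/x_{\tau+1})$ be the total change of $u$.

**Lemma 8.** *Every $(y,m)$-run satisfies*

$$
\Pr(\mathrm{dip})\le\tfrac18,\qquad \mathbb E\,\Delta_+^2\le C+e^{Cm}\ell,\qquad \mathbb E\,\Delta_+^3\le Cm^3 .
$$

*Proof.* Let $\nu$ be the first time of a dip, or $\tau'$ if there is none. The steps made before $\nu$ have total size less than $12y$. By Lemma 3(a) and (b), $\mathbb E\,x_\nu\le13y$ and $\mathbb E\log(y/x_\nu)\le24y$. Therefore

$$
\Pr(\mathrm{dip})\log K\le\mathbb E\log\frac y{x_\nu}+\mathbb E\log_+\frac{x_\nu}y\le14,
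$$

which is the first claim.

Let $z_j=yK^{-2j}$, let $\nu_j$ be the first time with $x_t\le z_j$, and put $q_j=\Pr(\nu_j\le\tau+1)$. We claim that

$$
q_{j+1}\le\tfrac12q_j+e^{Cm}\ell. \tag{7}
$$

Applying Lemma 3(d) to each step made before $\nu_j$ and summing, we get

$$
\Pr\big(\nu_j\le\tau+1,\ x_{\nu_j}\le z_j/K\big)\le\pi K^{-1/2}q_j\le q_j/4 .
$$

Outside this event, reaching $z_{j+1}$ requires $\nu_j\le\tau$ and a further descent by a factor $K$ from $y'=x_{\nu_j}$. Condition on the past at $\nu_j$, and cut the remainder of the run as soon as its steps add up to at least $12y'$. Since $y'\le y$, this is a $(y',m)$-run. Its loss $\ell'$ satisfies $\mathbb E[\ell';\,\nu_j\le\tau]\le\ell$.

The further descent requires this shorter run to dip or to be fast. By the first claim and Lemma 7, that has conditional probability at most $\frac14+e^{Cm}\ell'$. This proves (7). Iterating gives $q_j\le2^{-j}+2e^{Cm}\ell$, and hence

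$$
\Pr(\Delta\ge r)\le2e^{-cr}+2e^{Cm}\ell\qquad(r\ge0). \tag{8}
$$

On the other hand, Lemma 6(b) and (c), with $b=e^{r/(4m)-4}$, give

$$
\Pr(\Delta\ge r)\le Ce^{-r/(4m)}. \tag{9}
$$

The third-moment bound follows from (9). For the second moment, integrate $2r\Pr(\Delta\ge r)$, using (8) for $r\le m^2$ and (9) for $r>m^2$. ∎

### D. Closing the argument

Define the $C^2$ function $\Psi$ by $\Psi(u)=0$ for $u\le3$ and $\Psi''(u)=\log(u/3)$ for $u\ge3$. It is nondecreasing, with $\Psi'(u)\sim u\log u$ and $\Psi(u)\sim\frac12u^2\log u$. For $u\ge3$ and all real $z$ we have $\Psi''(u+z)\le\log u+z_+/u$, and so

$$
\Psi(u+z)\le\Psi(u)+\Psi'(u)z+\frac{\log u}2z^2+\frac{z_+^3}{6u}. \tag{10}
$$

A *block* is a run that ends in the first round in which it becomes fast, reaches $m$ failures, or reaches length $\lceil m/y\rceil$. Its *cost* is $D=\mathbb E\sum_{t\le\tau}\big(x_t\wedge(1-x_t)\big)$.

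**Lemma 9.** *There are universal constants $c_1,u_0>0$ such that every block with $u=\log(1/y)\ge u_0$ and $m=\lfloor c_1\log u\rfloor$ satisfies*

$$
\mathbb E\,\Psi(u+\Delta)\le\Psi(u)+CD .
$$

*Proof.* Choose $c_1$ so that the factors $e^{Cm}$ in Lemmas 7 and 8 are at most $\sqrt u$.

We first show that a block has a large cost or an appreciable loss. The probability that it is fast, dips, or has $\max_{t\le\tau}x_t>1/2$ is at most $\frac38+\sqrt u\,\ell$. Outside these events there are two possibilities.

- The block has length at least $m/y$, and each round costs at least $y/K$. This has probability at most $KD/m$.
- The block has $m$ failures in rounds with $x_t\le1/2$. This has probability at most $D/m$.

Thus $\frac58\le\sqrt u\,\ell+(K+1)D/m$. For large $u_0$ we have $m\ge\frac12c_1\log u$, and we obtain

$$
\log u\le CD+C\ell\sqrt u\log u. \tag{11}
$$

A very long last step can make $\Delta$ very negative. To discard this effect, put

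$$
\xi=\log_+\frac{s_\tau}{x_\tau\vee12y},\qquad \widetilde\Delta=\Delta+\xi\ge\Delta .
$$

We have $\log_+(s_\tau/x_\tau)-\xi=\lambda_\tau$. Lemmas 3(b) and 6(a) therefore give

$$
\mathbb E\,\widetilde\Delta=-\ell+\mathbb E\sum_{t\le\tau}h(x_t\wedge s_t)\le-\ell+24y+2\,\mathbb E\,x_\tau\le-\ell+50y .
$$

By Lemma 1, $x_{\tau+1}\le2(x_\tau+s_\tau)\le4(x_\tau\vee12y)e^\xi$. Since $\mathbb E\,x_\tau\le13y$, the negative part of $\widetilde\Delta$ has a bounded second moment. If $\xi>0$, then $\widetilde\Delta\le\log(s_\tau/x_{\tau+1})$, which has an exponential upper tail by Lemma 3(c). Together with Lemma 8, this gives

$$
\mathbb E\,\widetilde\Delta^2\le C+\sqrt u\,\ell,\qquad \mathbb E\,\widetilde\Delta_+^3\le Cm^3 .
$$

Now use the monotonicity of $\Psi$ and (10). The quantities $y\Psi'(u)$ and $m^3/u$ are bounded, so

$$
\begin{aligned}
\mathbb E\,\Psi(u+\Delta)-\Psi(u)&\le-\Psi'(u)\ell+C\log u+C\ell\sqrt u\log u\\
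&\le CD-\ell\,\big(\Psi'(u)-C\sqrt u\log u\big),
\end{aligned}
$$

where the second line uses (11). The last bracket is positive for large $u_0$. ∎

**Theorem 10.** *For $d=2$ and $T\ge16$, every direction-free learner satisfies $R(T)\ge c\log^2T\,\log\log T$.*

*Proof.* Since $R(T)\ge1/2$, we may assume that $T$ is large. We may also assume that $R(T)\le\sqrt T/2$.

We first remove the long steps. A step of size $s>1/2$ has the same law as a step of size $1-s$ followed by $A\mapsto\mathbb I-A$. This last map only relabels the outcomes. Omitting it gives a direction-free learner $\bar A_t\in\{A_t,\mathbb I-A_t\}$ whose steps have size at most $1/2$. The sequence $\mathbb I-\bar A_t$ is such a learner too. Writing $x_t$ for the infidelity of either one,

$$
\mathbb E\sum_{t\le T}\big(x_t\wedge(1-x_t)\big)\le R(T).
$$

By Markov's inequality, there is a deterministic $t_*\le T$ at which $x_{t_*}\wedge(1-x_{t_*})\le T^{-1/2}$ with probability at least $1/2$. Put $L=\frac12\log T$. One of the two learners has $\Pr(x_{t_*}\le e^{-L})\ge1/4$. Take that learner, set $s_t=0$ for $t\ge t_*$, and let it continue beyond round $T$ if necessary.

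Cut time into consecutive pieces. A piece that starts at $u=\log(1/x)\ge u_0$ is a block as in Lemma 9. Any other piece is a single round. Single rounds satisfy

$$
\mathbb E\,\Psi\big(\log(1/x')\big)\le C\,\big(x\wedge(1-x)\big).
$$

Indeed, if $x\ge0.9$, then $x'\ge(\beta-\alpha)^2\ge1/5$ and the left side vanishes. If $e^{-u_0}<x<0.9$, the left side is bounded by (3), while $x\wedge(1-x)$ is bounded below.

Stop at the first piece boundary at which $t\ge t_*$ or $u\ge L$. At most $t_*$ pieces are played, and the final value of $u$ is at least $L$ with probability at least $1/4$.

The rounds $t\ge t_*$ that are played belong to one block, which started at $u<L$. They contain at most $c_1\log L$ failures, so their expected cost is at most $c_1\log L$. Summing the bounds over the pieces gives

$$
\tfrac14\Psi(L)\le\mathbb E\,\Psi\big(\log(1/x_1)\big)+C\big(R(T)+\log L\big).
$$

The first term on the right is a finite constant, because $x_1$ is uniform on $[0,1]$. The claim follows from $\Psi(L)\sim\frac12L^2\log L$. ∎

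## V. Direction-Free Algorithm

The same procedure attains both lower bounds. Its parameters are a threshold $\varepsilon$ and a failure budget $m(n)$:

$$
\begin{aligned}
d=2:&\qquad\varepsilon=0,&&m(n)=\lceil13+2\log(1+\log n)\rceil,\\
d\ge3:&\qquad\varepsilon=(d^{11}/T)^{1/(d-1)},&&m(n)=\lceil2\log(20dn)\rceil .
\end{aligned}
$$

For qubits, the horizon is not needed.

> **Algorithm 1: Direction-free learner**
>
> Start from a Haar-random projector and repeat the following epoch.
>
> 1. Measure the current projector until the fraction of failures in this epoch exceeds $\varepsilon$. Let $n$ be the position of the first failure within the epoch.
> 2. Continue until $m(n)$ further failures occur. Let $N$ be the number of rounds this takes.
> 3. Make a step of size $s=m(n)/(8d^2N)$.

Stage 1 may last forever. For the analysis, we then draw $N$ and the step from auxiliary randomness with the same laws, and continue fictitiously. The infidelities $X_1,X_2,\dots$ at the starts of the epochs form a Markov chain, which agrees with the algorithm up to its last epoch.

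**Lemma 11.** *In an epoch that starts at infidelity $x$, conditionally on $n$,*

$$
\Pr\Big(s>\frac x{d^2}\Big)\le e^{-m(n)},\qquad \Pr\Big(\frac x{16d^2}\le s\le\frac x{d^2}\Big)\ge\frac13 .
$$

*If $s\le x/d^2$, then $x'\ge(1-1/d)^2x$.*

*Proof.* Write $m=m(n)$. The first event requires $m$ failures in fewer than $m/(8x)$ rounds. A union bound over their positions gives probability at most $(e/8)^m\le e^{-m}$. Since $\mathbb EN=m/x$, Markov's inequality gives $\Pr(N\le2m/x)\ge1/2$. The second claim follows because $m\ge2$. The last claim follows from Lemma 1. ∎

We count epochs with a standard drift argument. Suppose that $0\le g\le g_{\max}$ and that one epoch increases $g$ by at least $\eta$ on average whenever $x>x_*$. By optional stopping, the chain reaches $[0,x_*]$ from any point in at most $g_{\max}/\eta$ epochs on average. Suppose also that each epoch started in $[0,x_*]$ is declared final with conditional probability at least $p$. Then the index $J$ of the first final epoch satisfies

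$$
\mathbb EJ\le\frac{1+g_{\max}/\eta}{p}. \tag{12}
$$

### A. Regret analysis for qubits

**Proposition 12.** *For $d=2$ and all $T\ge16$, Algorithm 1 has $R(T)\le C\log^2T\,\log\log T$.*

*Proof.* Let $u=\log(1/x)$ and $u'=\log(1/x')$. Consider a step of size $s=rx$ with $r\le1/4$. Lemma 3(b) gives $\mathbb E(u'-u)=h(s)\ge s$. The expansion

$$
\log x'=\log\beta^2-2\sum_{k\ge1}\Big(\frac\alpha\beta\Big)^k\frac{\cos k\theta}k
$$

shows that $u'$ has variance at least $2\alpha^2/\beta^2\ge2r(1-x)$. Consequently,

$$
\mathbb E\,(u')^2\ge u^2+r^2x^2+2r(1-x)\ge u^2+r^2 .
$$

A larger step decreases $u^2$ by at most $u^2$. Since $\Pr(n\le x^{-1/2})\le x^{1/2}$, Lemma 11 gives

$$
u^2\Pr(s>x/4)\le e^{-13}u^2\big(e^{-u/2}+(1+u/2)^{-2}\big)\le7e^{-13}.
$$

Take $x_*=1/(2T)$ and $g=(u\wedge\log(8T))^2$. If $x>x_*$ and $s\le x/4$, the truncation is inactive at $x$ and at $x'$. By Lemma 11, the drift of $g$ is at least $\frac13\cdot64^{-2}-7e^{-13}\ge2^{-14}$.

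Declare an epoch final if its first $T$ rounds contain no failure. For $x\le x_*$ this has probability at least $1/2$, so (12) gives $\mathbb EJ\le C\log^2T$. At most $J$ epochs begin in the first $T$ rounds, and each contributes at most $1+m(T)\le C\log\log T$ failures to those rounds. ∎

### B. Regret analysis for qudits

**Proposition 13.** *For $d\ge3$ and $T\ge1$, Algorithm 1 has $R(T)\le(1+C/d)\,\varepsilon T$.*

*Proof.* We may assume $\varepsilon<1$. We first count the epochs. Take $x_*=(1-1/d)\varepsilon$ and

$$
g(x)=\big(x\vee(1-1/d)^3\varepsilon\big)^{-(d-2)}\le e^3\varepsilon^{-(d-2)} .
$$

Each value of $n$ has probability at most $x$, so Lemma 11 gives

$$
\Pr(s>x/d^2)\le\sum_{n\ge1}\frac{x}{400d^2n^2}\le\frac{x}{200d^2}.
$$

If $x>x_*$ and $s\le x/d^2$, the truncation in $g$ is inactive. Lemmas 2(c) and 11 then give, for $x>x_*$,

$$
\mathbb E\,g(x')\ge x^{-(d-2)}\Big(1-\frac x{200d^2}+\frac x{96d^2}\Big)\ge g(x)+\frac1{200d^2}.
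$$

Declare an epoch final if stage 1 never ends. The empirical failure rates form a reversed martingale of mean $x$. By Doob's maximal inequality, they ever exceed $\varepsilon$ with probability at most $x/\varepsilon$. We may thus take $p=1/d$ in (12), and obtain

$$
\mathbb EJ\le Cd^3\varepsilon^{-(d-2)} .
$$

Next we show that epochs with a large budget are rare. Let $Z=x(1-x)/x'$. By Lemma 2(d), $\mathbb EZ\le1$. With probability at least $1/6$, we have both $x/(16d^2)\le s\le x$ and $\operatorname{Re}w\le0$. In that case (1) gives

$$
x'\ge\alpha^2+\beta^2\ge(1-x)(x+s),\qquad\text{so}\qquad Z\le\Big(1+\frac1{16d^2}\Big)^{-1}.
$$

Hence, with $\gamma=c\,d^{-4}$,

$$
\mathbb E\sqrt Z=\frac{1+\mathbb EZ}2-\frac12\,\mathbb E(1-\sqrt Z)^2\le1-\gamma .
$$

For $x\le\gamma$ this implies $\mathbb E\,(x')^{-1/2}\le(1-\gamma/2)x^{-1/2}$. For $x>\gamma$, Lemma 2(d) and $s\le1/2$ give $\mathbb E\,(x')^{-1/2}\le1/\beta\le\sqrt{2/\gamma}$. In all cases,

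$$
\mathbb E\,(x')^{-1/2}\le(1-\gamma/2)\,x^{-1/2}+\sqrt{2/\gamma}.
$$

The event $\{J\ge j\}$ is determined before epoch $j$, and $\mathbb EX_1^{-1/2}\le2$. Summing over the epochs therefore yields

$$
\mathbb E\sum_{j\le J}X_j^{-1/2}\le C\gamma^{-3/2}\,\mathbb EJ\le Cd^9\varepsilon^{-(d-2)} .
$$

It remains to count the failures. Since $\mathbb En=1/x$, the expected budget of an epoch is at most $1+2\log(20d/x)\le Cd\,x^{-1/2}$. Stage 2 thus contributes at most $Cd^{10}\varepsilon^{-(d-2)}$ failures in expectation. By its stopping rule, stage 1 contributes at most $\varepsilon T+J$ failures in total. The choice of $\varepsilon$ gives $d^{10}\varepsilon^{-(d-2)}=\varepsilon T/d$, which completes the proof. ∎

We can now state the main result.

**Theorem 14.** *For $T\ge16$,*

$$
c\log^2T\,\log\log T\ \le\ R_2^*(T)\ \le\ C\log^2T\,\log\log T .
$$

*For $d\ge3$ and $T\ge1$,*

$$
\Big(\tfrac34\,d\,(H_{d-2}+4)^2\Big)^{-\frac1{d-1}}\ \le\ \frac{R_d^*(T)}{T^{(d-2)/(d-1)}}\ \le\ \Big(1+\frac Cd\Big)\,d^{\frac{11}{d-1}} .
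$$

*In particular, this ratio lies between two positive universal constants, and it tends to $1$ as $d\to\infty$, uniformly in $T$.*

*Proof.* Combine Theorems 5 and 10 with Propositions 12 and 13. ∎

### C. One stored state restores low regret

Suppose that the learner also holds a *bookmark*. It may copy its current projector to the bookmark and may return to the bookmark. All other moves remain isotropic. This permits the classical accept-or-reject random search [8].

**Proposition 15.** *For every $d\ge2$ there is a constant $C_d$ such that, for $T\ge2$, a learner with one bookmark achieves $R(T)\le C_d\log^2T$.*

*Proof.* To *rate* a projector of infidelity $x$, measure it until $m=\lceil C\log T\rceil$ failures occur. Set $\hat x=m/N$, where $N$ is the number of rounds used. Call the rating accurate if $|\hat x/x-1|\le0.1$. By the Chernoff bound, for large $C$ this fails with probability at most $T^{-2}$.

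Rate the initial projector and bookmark it. In each trial, make a step from the bookmark whose size is the bookmark's rating $\hat x$, and rate the new projector. Accept it as the new bookmark if its rating is at most $\frac23\hat x$.

Suppose that $\hat x$ is accurate. If $v=\chi$, then $x'=(\alpha-\beta)^2\le|\alpha^2-\beta^2|=|\hat x-x|\le0.1x$. If $\|v-\chi\|\le1/4$, the triangle inequality gives $\sqrt{x'}\le\sqrt{0.1x}+\frac14\sqrt{1.1x}$, so $x'\le x/2$. This event has a probability $p_d>0$ that depends only on $d$, and an accurate rating then leads to acceptance.

With accurate ratings, every acceptance multiplies the bookmark's infidelity by at most $\frac23\cdot\frac{1.1}{0.9}<0.82$. An accurate rating at infidelity below $1/T$ lasts more than $T$ rounds. Thus $\mathcal O(p_d^{-1}\log T)$ trials begin, in expectation, before the horizon is reached or a rating is inaccurate. Each has at most $m$ failures. At most $T$ ratings begin within the horizon, so inaccurate ratings add at most $1$ to the expected number of failures. ∎

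## VI. Discussion and open problems

The hot start of [3] shows that tangent information can be discarded between epochs. Theorem 14 shows what happens if it is never kept. A qubit learner still has polylogarithmic regret, a qutrit learner pays $\sqrt T$, and the exponent approaches one as the dimension grows. For qudits the obstruction is geometric, since exact knowledge of the fidelity does not remove it, while the ability to undo a move does.

Our lower bounds use exact isotropy. They cover the isotropic version of single-shot measurement learning, with any rule for its step size. The implementation in [4] perturbs control parameters, which is not exactly isotropic on the state manifold. It would be useful to know how the exponents change for steps of a fixed anisotropic shape.

Two further questions concern the role of geometry. Proposition 15 makes no attempt to optimize $C_d$, and the trade-off between the number of stored states and the dependence on $d$ is not addressed here. One can also ask the same question for other homogeneous families of states. We expect direction-free learning to have polylogarithmic regret on two-dimensional families, such as spin-coherent states, and polynomial regret on those of higher dimension.

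## References

[1] J. Lumbreras, E. Haapasalo and M. Tomamichel, *Multi-armed quantum bandits: Exploration versus exploitation when learning properties of quantum states*, Quantum **6**, 749 (2022).

[2] J. Lumbreras, M. Terekhov and M. Tomamichel, *Learning pure quantum states (almost) without regret*, arXiv:2406.18370.

[3] J. Lumbreras and M. Tomamichel, *Learning pure quantum states in any dimension (almost) without regret*, arXiv:2605.09019.

[4] S. M. Lee, J. Lee and J. Bang, *Learning unknown pure quantum states*, Phys. Rev. A **98**, 052302 (2018); arXiv:1805.06580.

[5] M. E. Muller, *Some continuous Monte Carlo methods for the Dirichlet problem*, Ann. Math. Statist. **27**, 569 (1956).

[6] I. Binder and M. Braverman, *The rate of convergence of the Walk on Spheres algorithm*, Geom. Funct. Anal. **22**, 558 (2012); arXiv:0810.3343.

[7] G. Del Vecchio Del Vecchio, M. Kulkarni, S. N. Majumdar and S. Sabhapandit, *Proxitaxis: an adaptive search strategy based on proximity and stochastic resetting*, arXiv:2507.05800.

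[8] J. Matyas, *Random optimization*, Autom. Remote Control **26**, 246 (1965).
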